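# Self-regularization of the Gaussian mixture NPMLE without tail conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of atoms of the nonparametric maximum likelihood estimator (NPMLE) of a Gaussian location mixture in $\mathbb R^d$. Existing sparsity bounds concern light-tailed or bounded mixing distributions, and for $d\ge2$ no bound in terms of the range of the data holds for every dataset. We prove a local bound that needs no assumption on the mixing distribution. The number of atoms in a unit cube is polylogarithmic in the local sample size, with a stretched-exponential tail that does not depend on the total sample size $n$. Consequently, the expected number of atoms is $o(n)$ for every mixing distribution, and it is $O(n^{d/(d+p)})$ under a weak $p$-th moment condition. The latter order is optimal for all $d\ge1$ and $p>0$.

## 1. Introduction

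Gaussian location mixtures are a basic model for density estimation, clustering and empirical Bayes denoising. The *nonparametric maximum likelihood estimator (NPMLE)* [8] fits such a mixture by maximizing the likelihood over all mixing distributions. It has no penalty and may use as many components as there are observations, yet it usually uses far fewer. Polyanskiy and Wu [14] named this phenomenon *self-regularization* and proved it for subgaussian mixing distributions on the line.

This paper asks how many components the NPMLE selects for an arbitrary mixing distribution in an arbitrary dimension. Heavy-tailed mixing distributions, such as Student and horseshoe priors, are standard in empirical Bayes, and the risk theory of the NPMLE covers them [15, 17]. The theory of its support size does not.

The atoms of the NPMLE are maxima of a dual function. On the line, they can be counted as zeros of one holomorphic function. In higher dimensions this count is unavailable, and the randomness of the data must be used. Heavy tails add a second difficulty. The sample then occupies polynomially many unit cubes, most of which hold only a few observations, and all of which are coupled through one optimization problem.

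Our argument concerns a matrix that maps the values of a function at the data to its derivatives there. A cluster of many atoms forces a small block of this matrix to have many large singular values. On the other hand, the same singular values are dominated by the Hessian of the optimal likelihood as a function of the data. We control this Hessian through the stability of the fitted values.

**Related works.** An NPMLE with at most $n$ atoms always exists [10, 15], and Wang [16] proved that the NPMLE is unique for almost every dataset. Koenker and Gu [9] suggested from simulations that its size is typically $O(\sqrt n)$. For $d=1$, Polyanskiy and Wu [14] bounded the size by the squared range of the data. This gives $O(\log n)$ for subgaussian mixing distributions. For tails of order $t^{-p}$ it gives $n^{2/p}$, which is vacuous when $p\le2$.

For $d\ge2$, Polyanskiy and Sellke [13] constructed bounded datasets on which the size diverges. Han, Shen and Wu [3] proved self-regularization in all dimensions for means restricted to a bounded hypercube. Jiang [7] proved a polylogarithmic bound for a randomly reweighted likelihood.

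Several of our tools have precedents. Sensitivity to the data counts the pieces of shape-restricted estimators in [12], and leave-out stability is classical [1]. Inatsu et al. [6] bound the uncertainty of the gradient and Hessian of a Gaussian process by the uncertainty of its values plus an approximation error. Lemma A.2 makes the same passage from values to derivatives for a log-likelihood ratio. Lemma 3.2 uses the Wiman–Valiron principle that an entire function resembles an exponential near a point of maximal weighted modulus [4].

**Our contribution.** We prove the following for the ordinary, unconstrained NPMLE in every dimension.

- The number of atoms in any unit cube is polylogarithmic in the local sample size (Theorem 4.1). The means are arbitrary, and the noise may be misspecified.
- Up to logarithmic factors, the total number of atoms equals the number of unit cubes occupied by the data (Theorem 4.2).
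- For tails of order $t^{-p}$, the expected number of atoms is $O(n^{d/(d+p)})$, with no logarithmic factor, and this order is attained (Theorem 4.3).

For $d\ge2$, we know of no earlier bound below $n$ in the heavy-tailed case. Our logarithmic exponents are large, and we do not claim to improve the existing ones for light tails.

## 2. Preliminaries

**Problem setting.** Let $|\cdot|$ be the Euclidean norm, $B(y,r)$ the closed ball, and $\phi(y)=e^{-|y|^2/2}$. For a dataset $x=(x_1,\dots,x_n)$ in $\mathbb R^d$ and a finite positive measure $\nu$, define
$$
g_\nu(y)=\int\phi(y-\theta)\,\nu(d\theta),\qquad
\mathcal L(x,\nu)=\sum_{i=1}^n\log g_\nu(x_i)-\nu(\mathbb R^d),\qquad
V(x)=\max_\nu\mathcal L(x,\nu).
$$
Optimizing over the total mass shows that the maximizers are exactly $n$ times the NPMLEs. We call a finitely supported maximizer a *fit*, and write $g=g_\nu$.

A fit always exists, and it satisfies
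$$
D(\theta):=\sum_{i=1}^n\frac{\phi(x_i-\theta)}{g(x_i)}\le1\quad(\theta\in\mathbb R^d),\qquad D(\theta)=1\ \text{ at every atom}; \tag{2.1}
$$
see [15, Lemma 1]. For every $n$ and $d$, the maximizer is unique for Lebesgue-almost every $x$ [16, Theorem 1]. We denote its number of atoms by $\hat k$, and its number of atoms in $z+[0,1)^d$ by $\hat k(z)$.

**Lemma 2.1.** There is $r_0=r_0(d)$ with the following property. For every fit, $g(x_i)\ge1$ for all $i$, every atom is within $r_0$ of an observation, and every function $w\ge0$ satisfies
$$
\int w\,d\nu\le2\sum_{i=1}^n\ \sup_{B(x_i,r_0)}w. \tag{2.2}
$$

*Proof.* The inequality $D(x_i)\le1$ gives $g(x_i)\ge1$. Evaluating $D$ at the center of a unit cube shows that the sum of $1/g(x_i)$ over the observations in that cube is at most $e^{d/8}$. Hence, for large $r_0$, the observations outside $B(\theta,r_0)$ contribute at most $1/2$ to $D(\theta)$. At an atom $\theta$, we therefore have
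$$
\sum_{i:\,|x_i-\theta|\le r_0}\frac{\phi(x_i-\theta)}{g(x_i)}\ge\frac12 .
$$
This proves the second claim. Multiplying by $w(\theta)$ and integrating against $\nu$ proves (2.2). ∎

**Classical inequalities.** We use three standard facts.

- **(F1)** A convex function $U$ on an open box has a second-order Taylor expansion almost everywhere. If its gradients lie in a box $\mathcal R$, then $\int\det\nabla^2U\le\operatorname{vol}(\mathcal R)$ [2, 11].
- **(F2)** A real polynomial $P$ of degree at most $L$ on an interval of length $\ell$ satisfies $\sup|P'|\le(2L^2/\ell)\sup|P|$ (A. A. Markov's inequality).
- **(F3)** The product of the moduli of any $s$ eigenvalues of a complex matrix is at most the product of its $s$ largest singular values (Weyl's inequality [5]).

## 3. Proposed method

This section gives the two deterministic parts of the argument.

### 3.1. Derivative matrices and the curvature of the likelihood

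Suppose that the fit $\nu$ is unique, with atoms $\theta_j$. For $h=\sum_jc_j\phi(\cdot-\theta_j)$ with real $c_j$, put $[h]=(h(x_i)/g(x_i))_{i\le n}$. By (2.1),
$$
\sum_i[h]_i=\sum_jc_j. \tag{3.1}
$$
If $[h]=0$, then $\nu+\tau\sum_jc_j\delta_{\theta_j}$ is also a fit for small $\tau$, so $h=0$. Thus the following definition makes sense.

**Definition 3.1 (Derivative matrices).** Let $\mathcal W\subset\mathbb R^n$ be the space of all vectors $[h]$. For a coordinate $a\le d$, let $T_a$ be the $n\times n$ matrix that vanishes on $\mathcal W^\perp$ and satisfies
$$
T_a[h]=\big(\partial_a(h/g)(x_i)\big)_{i\le n}.
$$
Put $Q_a=T_aT_a^\top$. Let $M_a$ be the diagonal matrix with entries $x_{ia}+\partial_a\log g(x_i)$. On the null set of datasets where the fit is not unique, set $T_a=0$.

Write $\Theta_ah(y)=\partial_ah(y)+y_ah(y)$. This operator multiplies $c_j$ by the $a$-th coordinate of $\theta_j$. The quotient rule gives
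$$
(T_a+M_a)[h]=[\Theta_ah], \tag{3.2}
$$
and this extends to complex coefficients by linearity.

**Lemma 3.1.** Let $v\in\mathbb R^n$ and $x_i^\tau=x_i+\tau v_ie_a$, where $e_a$ is the $a$-th basis vector. As $\tau\to0$,
$$
V(x^\tau)\ge\mathcal L(x^\tau,\nu)+\tfrac12\tau^2v^\top Q_av+O(|\tau|^3).
$$

*Proof.* The vector $u=T_a^\top v$ lies in $\mathcal W$, so $u=[h]$ for some $h$. For small $|\tau|$, the measure $\nu_\tau=\nu+\tau\sum_jc_j\delta_{\theta_j}$ is positive. By (3.1),
$$
\begin{aligned}
\mathcal L(x^\tau,\nu_\tau)-\mathcal L(x^\tau,\nu)
&=\sum_i\log\big(1+\tau(h/g)(x_i^\tau)\big)-\tau\sum_jc_j\\
&=\tau^2\big(v^\top T_au-\tfrac12|u|^2\big)+O(|\tau|^3).
\end{aligned}
$$
The bracket equals $\frac12v^\top Q_av$. ∎

### 3.2. Approximate eigenfunctions from a cluster of atoms

On the span of the fitted components, $\Theta_a$ has only real eigenvalues. We show that a large cluster of atoms nevertheless produces localized approximate eigenfunctions whose eigenvalues are far from the real axis. Since $M_a$ is real and diagonal, (3.2) will then force $T_a$ to be large.

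For a large integer $L$, define
$$
\xi=L^{17d},\qquad R=L\xi,\qquad q=R^{6d}+1. \tag{3.3}
$$
Let $\mathcal B\subset B(0,R)$ be a $1/R$-net of that ball with at most $(3R^2)^d$ points. For $b\in\mathcal B$, put
$$
\omega_b(y)=\begin{cases}\phi(y-b),&|y|\le10R,\\ e^{-|y|^2/4},&|y|>10R.\end{cases}
$$

**Lemma 3.2.** Let $L$ be sufficiently large in terms of $d$, and let $\theta_1,\dots,\theta_q$ be distinct points of $[0,1)^d$. For every $\eta\in[\xi,2\xi]$, there exist $a\le d$, $b\in\mathcal B$, a number $\lambda$ with $\operatorname{Im}\lambda=\eta$ and $|\lambda|\le3R$, and a complex linear combination $h$ of the $\phi(\cdot-\theta_j)$ such that
$$
|h|\le C\omega_b,\qquad|\Theta_ah-\lambda h|\le Ce^{-R^5}\omega_b\qquad\text{on }\mathbb R^d,
$$
and $|h|\ge\omega_b/C$ on $B(0,10R)$. Here $C$ is an absolute constant.

*Proof.* Let $\mathcal F$ be the $q$-dimensional complex span of the functions $e^{\theta_j^\top z}$, with norm
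$$
\|f\|=\sup_{z\in\mathbb C^d}|f(z)|e^{-R|z|}.
$$
Each $\partial_a$ acts on $\mathcal F$ with eigenvalues in $[0,1)$. Cauchy's estimate gives $\|\partial_a\|\le eR$.

*Step 1: a large resolvent.* Put $\Gamma=e^{2R^5}$. We claim that $\|(\lambda-\partial_a)^{-1}\|>\Gamma$ for some $a$ and some $\lambda$ with $\operatorname{Im}\lambda=\eta$.

Suppose not. The isometry $f\mapsto\overline{f(\bar z)}$ gives the bound $\Gamma$ on the line $\operatorname{Im}\lambda=-\eta$ as well. By the maximum principle, it holds whenever $|\operatorname{Im}\lambda|\ge\eta$.

Let $t_1,\dots,t_q$ be the eigenvalues of $\partial_a$, with multiplicity. A telescoping sum and the Cayley–Hamilton theorem give
$$
(\lambda-\partial_a)^{-1}=\sum_{j=1}^q\frac{\prod_{l<j}(\partial_a-t_l)}{\prod_{l\le j}(\lambda-t_l)}.
$$
For $|\operatorname{Re}\lambda|=2$, the norm is therefore at most $q(3R)^q\le e^{q^2}$.

On the half-strip $\operatorname{Re}\lambda\ge2$, $|\operatorname{Im}\lambda|\le\eta$, consider
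$$
(\lambda-\partial_a)^{-1}\exp\big(-2q^2e^{-(\lambda-2)/\eta}\big).
$$
It is holomorphic and vanishes at infinity. Since $\cos1>1/2$, its norm is at most $\Gamma$ on the boundary, and hence throughout the half-strip. So the resolvent has norm at most $e\Gamma$ when $\operatorname{Re}\lambda\ge2+\eta\log(2q^2)$. The left half-strip is treated in the same way.

We have $\eta\le2R/L$ and $\log q=O(\log L)$. Thus the bound $e\Gamma$ holds on the whole circle $|\lambda|=R/(2d)$. Cauchy's integral formula gives
$$
\|\partial_a^j\|\le e\Gamma R\,(R/2d)^j\qquad\text{for all }a\text{ and }j.
$$

Put $J=R^6$. As $q>J^d$, some $f\in\mathcal F$ with $\|f\|=1$ vanishes to order $J$ at the origin. Its Taylor series gives
$$
|f(z)|\le(e\Gamma R)^d\sum_{j\ge J}\frac{(R|z|/2)^j}{j!}\le(e\Gamma R)^d\,2^{-J}e^{R|z|}.
$$
For large $L$, this contradicts $\|f\|=1$, and the claim follows.

We obtain $a$, $\lambda$ and a new $f\in\mathcal F$ with $\|f\|=1$ and $\|(\partial_a-\lambda)f\|\le1/\Gamma$. In particular, $|\lambda|\le eR+1\le3R$.

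*Step 2: localization.* Let $\Phi(z)=R\sqrt{R^8+|z|^2}$, so that $R|z|\le\Phi(z)\le R|z|+R^5$. The function $|f|e^{-\Phi}$ attains its maximum at some $z_0$, and this maximum is at least $e^{-R^5}$.

The real gradient and Hessian of $\Phi$ have norms at most $R$ and $R^{-3}$. Hence there is $\zeta\in\mathbb C^d$ with $|\zeta|\le R$ and
$$
\Phi(z_0+z)\le\Phi(z_0)+\operatorname{Re}(\zeta^\top z)+|z|^2/(2R^3).
$$
Define
$$
F(z)=e^{-\zeta^\top z}\frac{f(z_0+z)}{f(z_0)},\qquad
F_1(z)=e^{-\zeta^\top z}\frac{((\partial_a-\lambda)f)(z_0+z)}{f(z_0)}.
$$
Then $F(0)=1$ and
$$
|F(z)|\le e^{|z|^2/(2R^3)},\qquad|F_1(z)|\le e^{-R^5}e^{|z|^2/(2R^3)}.
$$
The Schwarz lemma on the ball of radius $R^{3/2}$ gives $|F(z)-1|\le3|z|R^{-3/2}\le1/2$ for $|z|\le10R$.

Put $b_0=\operatorname{Re}\zeta$ and $h(y)=\phi(y)\phi(b_0)f(z_0+y)/f(z_0)$. This is a combination of the $\phi(\cdot-\theta_j)$. For real $y$,
$$
|h(y)|=\phi(y-b_0)|F(y)|,\qquad|(\Theta_a-\lambda)h(y)|=\phi(y-b_0)|F_1(y)|.
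$$
Choose $b\in\mathcal B$ within $1/R$ of $b_0$. On $B(0,10R)$, the ratio $\phi(y-b_0)/\phi(y-b)$ lies between $e^{-11}$ and $e^{11}$. Outside this ball, $\phi(y-b_0)e^{|y|^2/(2R^3)}\le e^{-|y|^2/4}$. The three bounds follow. ∎

## 4. Theoretical results

We work under two conditions.

- **(A1).** The observations $X_1,\dots,X_n$ are independent, with positive, continuously differentiable densities $\rho_1,\dots,\rho_n$.
- **(A2).** There are $\kappa\ge1$ and points $\mu_1,\dots,\mu_n\in\mathbb R^d$ such that, for all $i$ and $y$,
$$
\rho_i(y)\le\kappa e^{-|y-\mu_i|/\kappa},\qquad|\nabla\log\rho_i(y)|\le\kappa(1+|y-\mu_i|).
$$

These hold for $X_i\sim N(\mu_i,I_d)$ with arbitrary means and $\kappa=\kappa(d)$. They also allow misspecified noise, such as logistic noise or Gaussian noise with the wrong covariance. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $d$ and $\kappa$.

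Put $K=110d^2$, and define the local sample size at $z$ by
$$
H(z)=\sum_{i=1}^n\exp\big(-|\mu_i-z|^{1/K}\big).
$$

**Theorem 4.1.** Assume (A1) and (A2). There is $L_0=L_0(d,\kappa)$ such that, for every $n$, every $z\in\mathbb R^d$ and every integer $L\ge\max\{L_0,\log H(z)\}$,
$$
\mathrm P\big(\hat k(z)>L^K\big)\le e^{-L}.
$$

We prove Theorem 4.1 in Appendix A. We now sum it over cubes. For $z\in\mathbb Z^d$, let $N_z$ be the number of $\mu_i$ in $z+[0,1)^d$. Let $O_n$ be the number of these cubes that contain an observation.

**Theorem 4.2.** Assume (A1) and (A2), and put $\gamma=(d+1)K$. Then
$$
\mathrm E\,\hat k\le C\sum_{z:\,N_z\ge1}\log^\gamma(e+N_z). \tag{4.1}
$$
Moreover, for $n\ge2$ and $\tau>0$, with probability at least $1-n^{-\tau}$,
$$
c\,(\log n)^{-d/2}\,O_n\le\hat k\le C_\tau(\log n)^K\,O_n, \tag{4.2}
$$
where $C_\tau$ depends only on $d$, $\kappa$ and $\tau$.

*Proof.* Summing the tail bound of Theorem 4.1 gives $\mathrm E\,\hat k(z)^2\le C\log^{2K}(e+H(z))$. By Lemma 2.1 and (A2),
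$$
\mathrm P(\hat k(z)>0)\le\sum_i\mathrm P\big(|X_i-z|\le r_0+\sqrt d\big)\le CH(z). \tag{4.3}
$$
By the Cauchy–Schwarz inequality,
$$
\mathrm E\,\hat k(z)\le C\chi(H(z)),\qquad\chi(t):=\min\{1,\sqrt t\}\log^K(e+t).
$$
The function $\chi$ is increasing, and $\chi(t)/t\le C\chi(s)/s$ for $0<s\le t$. Hence $\chi(\sum_jt_j)\le C\sum_j\chi(t_j)$. Since $H(z)\le C\sum_{z'}N_{z'}e^{-|z-z'|^{1/K}}$, we get
$$
\mathrm E\,\hat k\le C\sum_{z':\,N_{z'}\ge1}\ \sum_{z\in\mathbb Z^d}\chi\big(N_{z'}e^{-|z|^{1/K}}\big).
$$
In the inner sum, the terms with $|z|\le(2\log(e+N_{z'}))^K$ contribute at most $C\log^\gamma(e+N_{z'})$. Each remaining term is at most $Ce^{-|z|^{1/K}/4}$, and these are summable. This proves (4.1).

Next, $H(z)\le n$ and $\sum_z\sqrt{H(z)}\le Cn$. For $L\ge\max\{L_0,\log n\}$, Theorem 4.1 and (4.3) give
$$
\sum_z\mathrm P(\hat k(z)>L^K)\le\sum_z\big(e^{-L}\cdot CH(z)\big)^{1/2}\le Cne^{-L/2}.
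$$
By Lemma 2.1, at most $CO_n$ cubes contain an atom. Taking $L$ to be a large multiple of $\log n$ proves the upper bound in (4.2).

Finally, $1\le g(X_i)\le n\max_j\phi(X_i-\theta_j)$. So every observation is within $\sqrt{2\log n}$ of an atom, which proves the lower bound. ∎

The last argument applies to any Gaussian location mixture whose density is at least $n^{-C}$ at every observation. Up to logarithmic factors, the NPMLE is therefore as small as any such mixture. For polynomial tails, the logarithms disappear.

**Theorem 4.3.** Let $X_1,\dots,X_n$ be independent samples from $\pi*N(0,I_d)$, and let $p>0$.

1. For every fixed probability measure $\pi$, we have $\mathrm E\,\hat k=o(n)$.
2. If $\pi(|\theta|>t)\le Mt^{-p}$ for all $t>0$, then $\mathrm E\,\hat k\le C_{d,p,M}\,n^{d/(d+p)}$.
3. If the density of $\pi*N(0,I_d)$ lies between two positive multiples of $(1+|y|)^{-d-p}$, then $\mathrm E\,\hat k\ge c_\pi\,n^{d/(d+p)}$.

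*Proof.* Constants in this proof may depend on the parameters in the statement. Write $X_i=\mu_i+Z_i$ with $\mu_i\sim\pi$, and apply (4.1) conditionally on the means. Put $\pi_z=\pi(z+[0,1)^d)$ and fix $\beta\in(0,1)$. The summand in (4.1) is at most $C_\beta\min\{N_z,N_z^\beta\}$. Jensen's inequality gives
$$
\mathrm E\,\hat k\le C_\beta\sum_z\min\{n\pi_z,(n\pi_z)^\beta\}. \tag{4.4}
$$
Dividing by $n$ and using dominated convergence proves part 1.

For part 2, take $\beta=d/(2(d+p))$. The shell $2^j\le1+|z|<2^{j+1}$ has at most $C2^{jd}$ cubes, of total mass at most $C2^{-jp}$. By concavity, its contribution to (4.4) is at most
$$
C\min\{n2^{-jp},\ n^\beta2^{jd/2}\}.
$$
Use the second bound when $2^j\le n^{1/(d+p)}$ and the first otherwise. Both geometric sums are $O(n^{d/(d+p)})$.

For part 3, put $W_i=\sum_le^{-|X_l-X_i|}$. Applying (2.2) with $w=\phi(X_i-\cdot)^{1/2}$ gives
$$
g(X_i)\le CW_i\max_j\phi(X_i-\theta_j)^{1/2}.
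$$
Therefore,
$$
\hat k=\sum_jD(\theta_j)=\sum_i\frac{\sum_j\phi(X_i-\theta_j)}{g(X_i)}\ge c\sum_i\frac{g(X_i)}{W_i^2}\ge c\sum_iW_i^{-2}.
$$
The assumption gives $\mathrm E[W_i\mid X_i]\le1+Cn(1+|X_i|)^{-d-p}$. This is bounded on the event $|X_i|\ge n^{1/(d+p)}$, which has probability at least $cn^{-p/(d+p)}$. The conditional Jensen inequality completes the proof. ∎

For example, a multivariate Student prior with $p$ degrees of freedom gives $\mathrm E\,\hat k\asymp n^{d/(d+p)}$. So does any fixed nontrivial mixture of this prior with a point mass. For the Cauchy and horseshoe priors on the line, $\mathrm E\,\hat k\asymp\sqrt n$.

## 5. Conclusion

We proved that the Gaussian mixture NPMLE is locally sparse for every mixing distribution and in every dimension. For polynomial tails, this determines the order of its expected size. The best logarithmic exponents in Theorems 4.1 and 4.2 remain to be found.

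## Appendix

## A. Proof of Theorem 4.1

By translation, we may take $z=0$. Throughout, $L$ is sufficiently large in terms of $d$ and $\kappa$, and $\xi$, $R$, $q$ and $\mathcal B$ are as in Section 3.2. Note that $q\le L^K$ and $R\le L^{K-1}$. The latter implies $r^{1/K}\le L+r/R$ for all $r\ge0$. Hence
$$
\sum_ie^{-|\mu_i|/R}\le e^LH(0)\le e^{2L}. \tag{A.1}
$$

### A.1. Cells and windows

Put $\rho=\sum_i\rho_i$. For $|y|\le10R$, we claim that
$$
\sum_i\ \sup_{B(y,2/L)}\rho_i\le C\rho(y)+e^{-L}. \tag{A.2}
$$
If $|y-\mu_i|\le8\kappa L$, the gradient bound in (A2) makes the $i$-th term at most $C\rho_i(y)$. Otherwise, the density bound makes it at most $Ce^{-4L}e^{-|\mu_i|/R}$. Now (A.1) gives (A.2).

Partition $\mathbb R^d$ into cubes of side $L^{-2}$, called *cells*, and keep only those contained in $B(0,4R)$. Divide each cell into *subcells* of side $L^{-5}$. For a cell $\Delta$, define
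$$
m_\Delta=L^{-2d}\sum_i\sup_\Delta\rho_i .
$$
The *class* of $\Delta$ is the least integer $j\ge0$ such that $m_\Delta<2^jL^{3d+3}$. By (A2) and (A.1), $m_\Delta\le Ce^{2L}$, so $j\le3L$. Put $\varepsilon_j=2^{-j}L^8$. Every cell of class $j$ satisfies
$$
\varepsilon_jm_\Delta\le L^{3d+11}\min\{m_\Delta,1\}. \tag{A.3}
$$

For $b\in\mathcal B$, let $r_b$ be the largest $r\le2R$ with $\int_{B(b,r)}\rho\le L^2$. The *window* $\Omega_b$ is the union of the cells meeting $B\big(b,(r_b^2+L^9)^{1/2}\big)$. We claim that
$$
\sum_{\Delta\subset\Omega_b}\min\{m_\Delta,1\}\le L^{13d}. \tag{A.4}
$$
If $r_b\le L^{10}$, the window has at most $CL^{12d}$ cells, which suffices.

If $r_b>L^{10}$, then $\Omega_b\subset B(b,r_b+1/L)$. The radial contraction of this ball onto $B(b,r_b)$ moves points by at most $1/L$ and has Jacobian at least $1/2$. Apply (A.2) at the image of each point of $\Omega_b$ and integrate. This gives
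$$
\sum_{\Delta\subset\Omega_b}m_\Delta\le C\int_{B(b,r_b)}\rho+1\le CL^2,
$$
which proves (A.4).

Let $G$ be the event that the following three statements hold.

- **(G1)** $\sum_ie^{-|X_i|/R}\le e^{4L}$.
- **(G2)** For each $j\ge1$, every subcell of every cell of class $j$ contains at least $2^{j+1}L^2$ observations.
- **(G3)** Every ball $B(b,r_b)$ with $b\in\mathcal B$ and $r_b<2R$ contains an observation.

The sum in (G1) has expectation at most $Ce^{2L}$. By (A.2), each count in (G2) has expectation at least $c2^jL^3$, so the Chernoff bound gives failure probability at most $e^{-cL^3}$. Each ball in (G3) has expected count $L^2$, so it is empty with probability at most $e^{-L^2}$. The numbers of subcells and balls are polynomial in $L$. Hence
$$
\mathrm P(G^c)\le Ce^{-2L}. \tag{A.5}
$$

### A.2. From fitted values to derivatives

**Lemma A.1.** Let $g$ come from a fit to a dataset with $\sum_le^{-|x_l|/R}\le2e^{4L}$, and let $x_i$ be an observation with $|x_i|\le10R$. Then
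$$
g(x_i)\le e^{6L},\qquad|\nabla\log g(x_i)|\le6L.
$$
Moreover, $\log(g(x_i+z)/g(x_i))$ is holomorphic and bounded by $1$ on the complex ball $|z|\le1/(20L)$.

*Proof.* By (2.2),
$$
\int e^{|\theta-x_i|}\phi(x_i-\theta)\,\nu(d\theta)\le C\int e^{-|\theta|/R}\,\nu(d\theta)\le e^{6L}.
$$
This bounds $g(x_i)$. Let $\theta$ have law $\phi(x_i-\theta)\nu(d\theta)/g(x_i)$, and put $Y=\theta-x_i$. Since $g(x_i)\ge1$, we have $\mathrm Ee^{|Y|}\le e^{6L}$. Also,
$$
\nabla\log g(x_i)=\mathrm EY,\qquad\frac{g(x_i+z)}{g(x_i)}=e^{-z^\top z/2}\,\mathrm Ee^{z^\top Y}.
$$
Jensen's inequality gives $\mathrm E|Y|\le6L$ and $|\mathrm Ee^{z^\top Y}-1|\le e^{6L|z|}-1<0.35$. The remaining claims follow. ∎

**Lemma A.2.** Consider a dataset satisfying (G1) and (G2). Let $S$ be a nonempty set of at most $L$ indices whose observations lie in cells $\Delta_i$ of a common class $j\ge1$. Let $g_0$ come from a fit to the observations outside $S$. Move each $x_i$, $i\in S$, to an arbitrary point of $\Delta_i$, and let $g$ come from a fit to the resulting full dataset. Then $\psi=\log(g/g_0)$ satisfies
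$$
|\partial_a\psi|\le\varepsilon_j,\qquad|\partial_a^2\psi|\le\varepsilon_j
$$
on every $\Delta_i$, $i\in S$, and for every $a\le d$.

*Proof.* Integrate the inequality (2.1) for each of the two fits against the other fit. This gives
$$
\sum_{i\notin S}e^{\psi(x_i)}\le n,\qquad\sum_{i=1}^ne^{-\psi(x_i)}\le n-|S|.
$$
Add these, and use $e^u+e^{-u}-2\ge u^2$ and $1-e^{-u}\le u$. We obtain
$$
\sum_{i\notin S}\psi(x_i)^2\le\sum_{i\in S}\psi(x_i). \tag{A.6}
$$

Each subcell of $\Delta_i$ contains at least $N=2^jL^2$ observations outside $S$. Choose one such observation in $\Delta_i$, and let $P_i$ be the Taylor polynomial of $\psi$ of degree $L$ at that point. Lemma A.1 applies there to both fits. On the complex ball of radius $2\sqrt dL^{-2}$, the remainder is thus at most $4(40\sqrt d/L)^{L+1}$. By Cauchy's estimates, $\psi-P_i$ and its first two derivatives are bounded on $\Delta_i$ by $\delta=e^{-10L}$.

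Let $t=\max_{i\in S}\sup_{\Delta_i}|P_i|$. By (F2), on $\Delta_i$ we have
$$
|\partial_aP_i|\le2L^4t,\qquad|\partial_a^2P_i|\le4L^8t.
$$
The first bound shows that some $|P_i|$ is at least $t/2$ on a whole subcell. Hence (A.6) gives
$$
N(t/2-\delta)_+^2\le L(t+\delta).
$$
It follows that $t\le\max\{4\delta,32L/N\}=32L/N$. Both derivatives of $\psi$ are therefore bounded by $128\cdot2^{-j}L^7+\delta\le\varepsilon_j$. ∎

### A.3. Singular values in a window

Let $I_b=\{i:X_i\in\Omega_b\}$, and let $T_{a,b}$ consist of the rows of $T_a$ indexed by $I_b$.

**Lemma A.3.** With probability at least $1-e^{-L}$, the event $G$ holds and, for all $a\le d$ and $b\in\mathcal B$:

1. $\|T_{a,b}\|\le e^{2L}$;
2. $T_{a,b}$ is the sum of a matrix of rank at most $4L^2$ and a matrix of norm at most $\xi/10$.

*Proof.* Fix $a$, $b$ and a class $j$. Let $Q$ be the principal submatrix of $Q_a$ indexed by the observations in the class-$j$ cells of $\Omega_b$. Let $\mathsf e_s(Q)$ be the sum of its principal minors of size $s$. We first show that
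$$
\mathrm E[\mathbf 1_G\,\mathsf e_s(Q)]\le L^{30ds}\qquad(1\le s\le L). \tag{A.7}
$$

Fix a set $S$ of $s$ indices and class-$j$ cells $\Delta_i\subset\Omega_b$ for $i\in S$. Consider datasets with $x_i\in\Delta_i$ for $i\in S$. Freeze all coordinates except $t=(x_{ia})_{i\in S}$, which ranges over a box, and write $x(t)$ for the dataset. We claim that
$$
\int\mathbf 1_G\det(Q_a)_{SS}\,dt\le(3\varepsilon_j)^s. \tag{A.8}
$$
We may assume that $G$ holds for some $t$ in the box. For $j\ge1$, let $g_0$ be as in Lemma A.2; it does not depend on $t$. For $j=0$, put $g_0\equiv1$. For each $t'$ in the box, choose a fit $\nu_{t'}$ to $x(t')$, and define
$$
U_{t'}(t)=\mathcal L(x(t),\nu_{t'})-\sum_{i\in S}\log g_0(x_i(t))+\tfrac12\varepsilon_j|t|^2 .
$$
Each $U_{t'}$ is convex on the box. For $j\ge1$, this follows from Lemma A.2. For $j=0$, it follows from $\partial_a^2\log g_\nu\ge-1$, which holds for every Gaussian mixture. Therefore
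$$
U(t):=\max_{t'}U_{t'}(t)=V(x(t))-\sum_{i\in S}\log g_0(x_i(t))+\tfrac12\varepsilon_j|t|^2
$$
is convex, and the maximum is attained at $t'=t$.

At a point of differentiability, the $i$-th partial derivative of $U$ is
$$
\partial_a\log(g_{\nu_t}/g_0)(x_i(t))+\varepsilon_jt_i .
$$
The first term is bounded by $\varepsilon_j$, by Lemma A.2 if $j\ge1$ and by Lemma A.1 if $j=0$. So the gradients of $U$ lie in a cube of side $3\varepsilon_j$.

Where the fit is unique, Lemma 3.1 and the convexity of $U_t$ give, for every $v\in\mathbb R^S$,
$$
U(t+\tau v)+U(t-\tau v)-2U(t)\ge\tau^2v^\top(Q_a)_{SS}\,v+O(|\tau|^3).
$$
Elsewhere, $Q_a=0$. Hence $\nabla^2U\succeq(Q_a)_{SS}$ almost everywhere, and (F1) proves (A.8).

Now bound each $\rho_i$, $i\in S$, by its supremum on $\Delta_i$, and integrate over the frozen coordinates. Summing over $S$ and the cells gives
$$
\mathrm E[\mathbf 1_G\,\mathsf e_s(Q)]\le\Big(3L^2\sum_{\substack{\Delta\subset\Omega_b\\ \text{of class }j}}\varepsilon_jm_\Delta\Big)^s .
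$$
By (A.3) and (A.4), this proves (A.7).

The quantity $\mathsf e_s(Q)$ is the $s$-th elementary symmetric function of the nonnegative eigenvalues of $Q$. Markov's inequality with $s=1$ and $s=L$ therefore yields
$$
\mathrm P\big(G,\ \|Q\|>e^{3L}\big)\le L^{30d}e^{-3L},
$$
$$
\mathrm P\big(G,\ Q\text{ has at least }L\text{ eigenvalues above }L^{31d}\big)\le L^{-dL}.
$$
There are polynomially many triples $(a,b,j)$. With (A.5), a union bound shows that, with probability at least $1-e^{-L}$, the event $G$ holds and none of these events occurs.

Finally, stack the row blocks belonging to the at most $4L$ classes. We get $\|T_{a,b}\|^2\le4Le^{3L}\le e^{4L}$. Removing the $L$ leading singular components of each block leaves a matrix whose squared norm is at most $4L^{31d+1}\le(\xi/10)^2$. ∎

### A.4. Completion of the proof

Suppose that the event of Lemma A.3 holds, the fit is unique, and $[0,1)^d$ contains $q$ atoms. We derive a contradiction.

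Put $s=L^6$. Apply Lemma 3.2 to $d|\mathcal B|s$ equally spaced values $\eta\in[\xi,2\xi]$. By the pigeonhole principle, $s$ of them give the same pair $(a,b)$. Denote the corresponding functions and numbers by $h_l$ and $\lambda_l$. They satisfy
$$
\operatorname{Im}\lambda_l\ge\xi,\qquad|\lambda_l|\le3R,\qquad|\lambda_l-\lambda_{l'}|\ge e^{-L}\quad(l\ne l').
$$
Write $I=I_b$ and $A=(T_a+M_a)_{II}$. By Lemma A.1, $\|(M_a)_{II}\|\le5R$.

*Step 1: restriction to the window.* The ball $B(b,r_b)$ contains an observation. If $r_b<2R$, this is (G3). If $r_b=2R$, it holds because the atoms in $[0,1)^d$ are within $r_0$ of an observation. Lemmas 3.2 and A.1 then give
$$
\big|[h_l]_I\big|\ge e^{-r_b^2/2-7L}.
$$
By (G1) and the definitions of $\Omega_b$ and $\omega_b$,
$$
\sum_{i\notin I}\omega_b(X_i)\le Ce^{4L}\big(e^{-(r_b^2+L^9)/2}+e^{-20R^2}\big),\qquad\sum_{i=1}^n\omega_b(X_i)\le Ce^{4L}.
$$
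Restricting (3.2) to the rows in $I$ gives
$$
(A-\lambda_l)[h_l]_I=[\Theta_ah_l-\lambda_lh_l]_I-(T_a)_{II^c}[h_l]_{I^c}.
$$
Recall that $g(X_i)\ge1$, $r_b\le2R$ and $\|T_{a,b}\|\le e^{2L}$. The unit vectors $u_l=[h_l]_I/|[h_l]_I|$ therefore satisfy
$$
|(A-\lambda_l)u_l|\le e^{-L^9/4}. \tag{A.9}
$$

*Step 2: exact eigenvalues.* Define
$$
\Pi_l=\prod_{l'\ne l}\frac{A-\lambda_{l'}}{\lambda_l-\lambda_{l'}} .
$$
Each factor has norm at most $e^{4L}$, and the same bound holds with $A$ replaced by any $\lambda_m$. Hence $\|\Pi_l\|\le e^{4L^7}$, and telescoping with (A.9) gives
$$
\big|\Pi_lu_m-\mathbf 1_{\{l=m\}}u_m\big|\le s\,e^{4L^7-L^9/4}.
$$
Apply $\Pi_l$ to a linear combination of the $u_m$, choosing $l$ to index its largest coefficient. This yields
$$
\max_l|c_l|\le2e^{4L^7}\Big|\sum_lc_lu_l\Big|.
$$
In particular, the $u_l$ are linearly independent.

Define a matrix $E$ by $Eu_l=(A-\lambda_l)u_l$, with $E=0$ on the orthogonal complement of their span. Then $\|E\|\le2se^{4L^7-L^9/4}\le1$, and $\lambda_1,\dots,\lambda_s$ are eigenvalues of $A-E$.

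*Step 3: comparison with singular values.* Put $Y=100L^2\xi=100R^2/\xi$. Since $M_a$ is real and diagonal,
$$
\|(M_a)_{II}+\mathrm iY\|\le\sqrt{25R^2+Y^2}\le Y+\xi/8 .
$$
By Lemma A.3, all singular values of $A-E+\mathrm iY$ are at most $e^{3L}$, and all but $4L^2$ of them are at most $Y+\xi/2$. The same matrix has $L^6$ eigenvalues of modulus at least $Y+\xi$. By (F3),
$$
\left(\frac{Y+\xi}{Y+\xi/2}\right)^{L^6}\le e^{12L^3}.
$$
The left side is at least $e^{L^4/300}$, which is a contradiction for large $L$.

Thus $\hat k(0)<q\le L^K$ with probability at least $1-e^{-L}$. ∎
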